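\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\SD}{\mathit{SD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{The minimax rate of the sphere depth in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sphere depth is a kernel version of the halfspace depth designed for multimodal data. It minimizes a smoothed mass over the balls of radius $r$ whose boundary passes through a point, with smoothing parameter $s$. Its known guarantees are a pointwise concentration bound in terms of a Rademacher complexity, and uniform consistency on the support of a compactly supported density. We determine its worst-case uniform estimation error up to a universal constant. With $n$ observations in dimension $d\le\infty$, and $K=1+r^2/s$, this error is
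\[
\sqrt{\frac Kn\,\log\Big(1+\frac{\min(d,n,K^2)}{K}\Big)}.
\]
The sample depth achieves this rate over the whole space for every distribution, and no estimator does better. In particular, the depth can be estimated exactly when $n\gg\min(d,K)$, although the worst-case Rademacher complexity vanishes only when $n\gg\min(d,K^2)$.
\end{abstract}

\section{INTRODUCTION}

A data depth orders the points of a space from central to outlying with respect to a distribution $P$. The halfspace depth \citep{tukey} has convex level sets, so it cannot follow a distribution with several modes. To remedy this, \citet{source} replaced halfspaces by balls, and the indicator of a ball by the sigmoid $\sig(y)=1/(1+e^{-y})$. The result is the \emph{sphere depth}
\begin{equation}\label{eq:def}
\SD^r_s(z|P)=\inf_{\|c-z\|=r}\ \int\sig\Big(\frac{r^2-\|x-c\|^2}{s}\Big)\,dP(x),\qquad r,s>0.
\end{equation}
A small value of $s$ keeps the boundary of the ball sharp, while a large value should make the depth easier to estimate. In this paper we quantify that trade-off jointly in the sample size, the dimension and the two parameters. The parameters enter only through $K=1+r^2/s$.

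\paragraph{Related work}
Theorem 1 of \citet{source} shows that the sample depth is consistent at each point $z$. It bounds the error there through the Rademacher complexity of the class $\cF_z$ of integrands in \eqref{eq:def}, with a subgaussian deviation. That complexity is shown to be $O(\sqrt{d/n})$, with a constant depending on $r$ and $s$. For absolutely continuous distributions with bounded support, the theorem also gives uniform consistency on the support, and a later proposition gives the rate $O(\log n/\sqrt n)$.

Standard tools take this approach further. Vapnik--Chervonenkis theory \citep{vdvw} and the contraction argument for kernel classes \citep{bm} give the uniform rate $\sqrt{\min(d,K^2)/n}$ for all distributions, as we recall in Proposition~\ref{prop:class}. The quantity $K^2$ is the one predicted by margin theory. The sigmoid blurs the radius by a relative amount of order $1/K$, and Euclidean balls with relative margin $\delta$ have combinatorial dimension of order $\delta^{-2}$ \citep{bct,ijn}. Sharp sampling bounds in terms of margins and scale-sensitive dimensions are due to \citet{ls} and \citet{ahmw}. Dimension-free uniform rates are also known for the $h$-depth \citep{wn} and the spatial depth \citep{gyk}, neither of which involves an optimization. We know of no earlier bound for the sphere depth below $\sqrt{\min(d,K^2)/n}$, and of no earlier lower bound.

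Our proofs borrow several ideas. Chaining with information quantities in place of covering numbers appears in \citet{ab} and \citet{aav}. Lemma~\ref{lem:partition} is an energy increment argument in the manner of \citet{fk}, and similar exchanges between entropy and conditional variance are used by \citet{eldan} and \citet{hk}. The pointwise lower bound uses the second moment method for spiked covariance models, as in \citet{cmw}.

\paragraph{Contributions}
We show that the infimum in \eqref{eq:def} is much easier to estimate than the family of integrals over which it is taken.
\begin{enumerate}
\item We bound the error of the sample depth over the whole space, with no assumption on $P$ and in any dimension. The bound replaces $K^2$ by $K$, up to a logarithm.
\item We prove a matching lower bound, logarithm included, for all estimators and all values of $n,d,r,s$.
\item We prove that estimating the depth of a single point already requires $n\gg\min(d,K)$.
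\item We show that no bound through the Rademacher complexity of $\cF_z$ can give our rate.
\end{enumerate}
Section~\ref{sec:depth} presents the properties of the depth that we need. Section~\ref{sec:main} states the main theorem and reduces it to intermediate results, which are proved in Appendix~\ref{app:proofs}. Section~\ref{sec:appl} gives two consequences.

\paragraph{Notation}
Throughout, $\cX$ is a real separable Hilbert space of dimension $d\in\{1,2,\dots,\infty\}$, and $\Sp(z,r)$ is the sphere with center $z$ and radius $r$. The observations $X_1,X_2,\dots$ are i.i.d.\ with Borel law $P$ on $\cX$, and $P_n$ is the empirical measure of the first $n$. We write $Pf=\int f\,dP$. The $\epsilon_i$ are independent uniform signs. A real variable $Y$ is \emph{$\lambda$-subgaussian} if $\log\E e^{t(Y-\E Y)}\le \lambda t^2/2$ for all $t\in\R$. The letter $C$ denotes a positive universal constant whose value may change between occurrences.

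\section{SPHERE DEPTH IN A HILBERT SPACE}\label{sec:depth}

\subsection{The depth and its function class}

Dividing $x$, $z$ and $r$ by $\sqrt s$ reduces \eqref{eq:def} to the case $s=1$. We adopt this normalization in all proofs and put
\[
\kappa=r^2,\qquad K=1+\kappa,\qquad A_c(x)=\kappa-\|x-c\|^2,\qquad f_c=\sig\circ A_c .
\]
Thus $\SD(z|P)=\inf_{f\in\cF_z}Pf$, where $\cF_z=\{f_c:c\in\Sp(z,r)\}$. For $c\in\Sp(z,r)$,
\begin{equation}\label{eq:A}
A_c(x)=2\ip{x-z}{c-z}-\|x-z\|^2 .
\end{equation}
If $P$ is carried by a finite-dimensional subspace, then by \eqref{eq:A} the value $Pf_c$ depends only on a finite-dimensional projection of $c-z$. This projection ranges over a compact set, so the infimum is attained.

The map $(x,c)\mapsto f_c(x)$ is Lipschitz. Hence so is $z\mapsto \SD(z|P)$, and the uniform error
\[
\Delta_n=\sup_{z\in\cX}\big|\SD(z|P_n)-\SD(z|P)\big|
\]
is measurable. The next proposition describes what can be obtained from the Rademacher complexity $\mathcal R_{P,n}(\cF_z)=\E\sup_{f\in\cF_z}\frac1n\sum_i\epsilon_if(X_i)$.

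\begin{proposition}\label{prop:class}
(i) For all $x_1,\dots,x_n\in\cX$,
\[
\E\sup_{c\in\cX}\Big|\frac1n\sum_{i=1}^n\epsilon_if_c(x_i)\Big|\le C\sqrt{\frac{\min(d,n,K^2)}n},
\]
and the same bound holds for $\E\Delta_n$, for every $P$.

(ii) If $d\ge2$ and $\kappa\ge1$, then for every $z$ there is a distribution $P$ such that $\mathcal R_{P,n}(\cF_z)\ge C^{-1}\sqrt{\min(d,n,K^2)/n}$.
\end{proposition}

\subsection{Properties of the sphere depth}

When the dimension is large compared to $K$, a random rotation of the ball around $z$ acts like a shrinking of the ball towards $z$.

\begin{proposition}\label{prop:shrink}
Let $d\ge8K$. For every distribution $\mu$, every $z\in\cX$, $c\in\Sp(z,r)$ and $\delta\ge0$,
\[
\SD(z|\mu)\le\int\sig\big(A_c(x)-\delta\|x-z\|^2\big)\,d\mu(x)+4\delta .
\]
\end{proposition}

For an optimal center $c$, this says that the shrinking removes a mass of at most $4\delta$. So an optimal ball has little mass near its boundary, except close to $z$. This is a margin condition, and it holds for every distribution. The following inequality converts it into a variance bound.

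\begin{lemma}\label{lem:var}
If $Y$ is $\lambda$-subgaussian, then $\Var(\sig Y)\le\E[\sig(Y)-\sig(Y-2\lambda)]$.
\end{lemma}

Both results, and Proposition~\ref{prop:class}, are proved in Appendix~\ref{app:sec2}.

\section{FINITE-SAMPLE AND MINIMAX RESULTS}\label{sec:main}

\subsection{Consistency, concentration and lower bounds}

For $K=1+r^2/s$, define
\[
T_n=\sqrt{\frac Kn\,\log\Big(1+\frac{\min(d,n,K^2)}K\Big)} .
\]

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for all $n\ge1$, $1\le d\le\infty$ and $r,s>0$.
\begin{itemize}
\item[(i)] For every distribution $P$ on $\cX$ and every $t>0$,
\[
\E\Delta_n\le CT_n\qquad\text{and}\qquad\Prob(\Delta_n>CT_n+t)\le e^{-2nt^2}.
\]
In particular $\Delta_n\to0$ almost surely.
\item[(ii)] Every estimator $\widehat D$ of the depth function based on $X_1,\dots,X_n$ satisfies
\[
\sup_P\ \E\sup_{z\in\cX}\big|\widehat D(z)-\SD^r_s(z|P)\big|\ge T_n/C .
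\]
\item[(iii)] For every fixed $z$, every such estimator satisfies
\[
\sup_P\ \E\big|\widehat D(z)-\SD^r_s(z|P)\big|\ge\frac1C\sqrt{\frac{\min(d,n,K)}n}.
\]
\end{itemize}
If $d<\infty$, then (ii) and (iii) remain true when $P$ is restricted to absolutely continuous distributions with bounded support.
\end{theorem}

For $n\ge K^2$ and $K\ge2$, the quantity $nT_n^2$ is of order $d$ when $d\le K$, of order $K\log(1+d/K)$ when $K\le d\le K^2$, and of order $K\log K$ when $d\ge K^2$. Since $\log(1+x)\le x$, the rate $T_n$ is never worse than that of Proposition~\ref{prop:class}. It is better by an unbounded factor as soon as $\min(d,n,K^2)/K\to\infty$.

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Proof of the upper bounds}
We compare the depths computed from $n$ and from $2n$ observations. Once the $2n$ points are fixed, the center of the ball responsible for the largest error is a random vector. We embed it in the Hilbert space of a Gaussian kernel and reveal it gradually along the partitions given by the next lemma. The entropy of a partition is $\sum_\cE\Prob(\cE)\log(1/\Prob(\cE))$, where $\cE$ runs over its cells.

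\begin{lemma}\label{lem:partition}
Let $U$ be a Hilbert-valued random vector with $\|U\|^2\le2$ on a finite uniform probability space, and let $\cP_{-1}$ be a partition with entropy $H_{-1}$. Put $\gamma_k^2=4^{-k}/K$. There are successive refinements $\cP_0,\cP_1,\dots$ of $\cP_{-1}$, with entropies $H_k$, such that
\[
\sum_{k\ge0}4^{-k}H_k\le\tfrac43(H_{-1}+2K),
\]
and such that for every $k\ge0$, every cell $\cE$ of $\cP_k$, every unit vector $y$ and every $t>0$,
\[
\Prob\big(\ip y{U-\E[U|\cE]}\ge t\ \big|\ \cE\big)\le e^{1-t^2/\gamma_k^2}.
\]
\end{lemma}

For an optimal ball, Proposition~\ref{prop:shrink} and Lemma~\ref{lem:var} make the variance left at step $k$ of order $4^{-k}$. The first $J$ steps then cost about $\sum_{k<J}\sqrt{4^{-k}H_k/n}\le C\sqrt{JK/n}$. It matters here that the lemma bounds the \emph{sum} of the terms $4^{-k}H_k$, since a bound on each term would give $J$ in place of $\sqrt J$. The full argument, in Appendix~\ref{app:upper}, also handles the finer scales and the fact that the two samples have different optimal balls. It yields:

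\begin{proposition}\label{prop:double}
If $\min(d,n,K^2)\ge8K$, then $\E\sup_z|\SD(z|P_n)-\SD(z|P_{2n})|\le CT_n$.
\end{proposition}

Put $x=\min(d,n,K^2)/K$. If $x<8$, then $\log(1+x)\ge x/4$, and Proposition~\ref{prop:class} gives $\E\Delta_n\le CT_n$. If $x\ge8$, then $T_{2^jn}^2\le(j+1)2^{-j}T_n^2$, and $\E\Delta_{2^jn}\to0$ as $j\to\infty$ by Proposition~\ref{prop:class}. Hence Proposition~\ref{prop:double} gives
\[
\E\Delta_n\le C\sum_{j\ge0}T_{2^jn}\le CT_n .
\]
Changing one observation changes $\Delta_n$ by at most $1/n$, so the tail bound follows from the bounded differences inequality of \citet{mcd}. Almost sure convergence follows from the Borel--Cantelli lemma. This proves (i).

\paragraph{Proof of the lower bounds}
Part (iii) is proved in Appendix~\ref{app:point}. The logarithm in (ii) comes from distributions with mass at $J$ different distances from $z$, each of which contributes an error of order $\sqrt{K/(Jn)}$. They are constructed in Appendix~\ref{app:multi}, where we prove:

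\begin{proposition}\label{prop:multi}
There is a universal integer $J_0\geq 1$ with the following property. If $J\ge J_0$ is an integer and $\min(d,n,K^2)\ge2^{6J}K$, then the left side of (ii) is at least $C^{-1}\sqrt{JK/n}$.
\end{proposition}

If $x\ge2^{6J_0}$, then (ii) follows by taking $J=\lfloor(\log_2x)/6\rfloor$. Otherwise
\[
nT_n^2\le xK\le2^{6J_0}\min(d,n,K),
\]
and (ii) follows from (iii).

\paragraph{Proof for continuous distributions with bounded support}
The distributions used for (ii) and (iii) have bounded support, and the proofs apply to randomized estimators. Let $d<\infty$, and add to each observation an independent vector, uniform on the ball of radius $\delta$. The new law is absolutely continuous with bounded support. Its depth function is uniformly within $L\delta$ of the old one, where $L$ is the Lipschitz constant of $f_c$. So any estimator for the restricted class gives a randomized estimator for the original distributions, with risk larger by at most $L\delta$. Letting $\delta\to0$ completes the proof. \qed

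\section{APPLICATIONS}\label{sec:appl}

\subsection{Choice of the parameters in high dimension}

\begin{corollary}
Let $d$, $r$ and $s$ depend on $n$. The following are equivalent:
\begin{itemize}
\item[(a)] $\min(d,K)/n\to0$;
\item[(b)] $\sup_P\E\Delta_n\to0$;
\item[(c)] some estimator of $\SD^r_s(0|P)$ has worst-case mean absolute error tending to $0$.
\end{itemize}
\end{corollary}

\begin{proof}
We have $T_n^2\le\min\{d/n,\ (K/n)\log(1+n/K)\}$, so (a) implies (b) by Theorem~\ref{thm:main}(i). Clearly (b) implies (c), and (c) implies (a) by Theorem~\ref{thm:main}(iii).
\end{proof}

For example, take $d=\infty$ and $r^2/s=n^{3/4}$. By Proposition~\ref{prop:class}(ii), the worst-case Rademacher complexity stays bounded away from zero. The sample depth nevertheless converges uniformly, with worst-case error of order $n^{-1/8}\sqrt{\log n}$.

\subsection{Homogeneity tests}

Among the hypotheses used by \citet{zh} to study the depth-based rank sum test are $\Delta_n\to0$ almost surely and $\E\Delta_n=O(n^{-1/2})$. \citet{source} work with weakened versions, restricted to a bounded support and with an extra logarithm. By Theorem~\ref{thm:main}(i), these two hypotheses hold in their original form for every $P$, with $\sqrt n\,\E\Delta_n\le C\sqrt{K\log(1+K)}$ in every dimension. The remaining hypotheses of that test concern the law of the depth values and must still be checked separately.

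\section{Conclusion}

We found the minimax rate for uniform estimation of the sphere depth, for all sample sizes, dimensions and parameters, and showed that the sample depth attains it. The gain over the Rademacher complexity comes from a margin condition that optimal balls satisfy automatically. At a single point, our bounds match when $\min(d,n,K^2)=O(K)$, and otherwise differ by the square root of a logarithm. We leave that gap open. Our results concern the exact infimum in \eqref{eq:def}, so the error of a numerical solver has to be added to them.

\appendix

\section{REMINDER}

\subsection{Standard results}

\begin{itemize}
\item[(F1)] \emph{Contraction} \citep[Theorem 4.12]{lt}. If $\phi$ is $L$-Lipschitz, $\phi(0)=0$ and $V\subset\R^n$ is bounded, then $\E\sup_{v\in V}|\sum_i\epsilon_i\phi(v_i)|\le2L\,\E\sup_{v\in V}|\sum_i\epsilon_iv_i|$.

\item[(F2)] \emph{VC classes} \citep[Section 2.6]{vdvw}. Let $V\subset\R^N$ lie in a subspace of dimension $p\ge1$, and let $\psi_i:\R\to[0,1]$ be continuous and nondecreasing. The vectors $(\psi_i(v_i))_i$, $v\in V$, form a VC-subgraph class of index at most $p+2$. For $0<\eta\le1$ they admit an $\eta$-net of size $(C/\eta)^{Cp}$ in the norm $(\frac1N\sum_ig_i^2)^{1/2}$. By Dudley's inequality, $\E\sup_{v\in V}|\frac1N\sum_i\epsilon_i\psi_i(v_i)|\le C\sqrt{p/N}$.

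\item[(F3)] \emph{Subgaussian variables} \citep[Proposition 2.5.2 and Lemma 2.6.8]{ver}. Suppose $\Prob(|Y|\ge t)\le2e^{1-t^2/\gamma^2}$ for all $t>0$. Then $\E Y^4\le C\gamma^4$, and $\psi(Y)$ is $CL^2\gamma^2$-subgaussian for every $L$-Lipschitz function $\psi$.

\item[(F4)] \emph{Le Cam's method} \citep{yu}. Suppose that a real functional is smaller by at least $\delta$ at every $P_\theta$ than at $P_0$. Suppose also that some mixture of the $P_\theta^{\otimes n}$ has $\chi^2$-divergence at most $1$ from $P_0^{\otimes n}$. Then every estimator has worst-case mean absolute error at least $\delta/8$ over these distributions.

\item[(F5)] \emph{Fano's inequality} \citep{yu}. Suppose that $q$ laws have pairwise Kullback--Leibler divergences at most $\alpha$, and that an observation is drawn from one of them, chosen uniformly. Then every guess of that law errs with probability at least $1-(\alpha+\log2)/\log q$.
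\end{itemize}

\subsection{The sigmoid and the Gaussian kernel}

We have $\sig'(y)=\sig(y)(1-\sig(y))=1/(2+2\cosh y)$. Thus $\sig'(y)\le\min(\frac14,e^{-|y|})$ and $|y|\sig'(y)\le\frac14$. The identity $\sig(y)-\sig(y-t)=\sig(y)(1-\sig(y-t))(1-e^{-t})$ gives, for $t\ge0$,
\begin{equation}\label{eq:sigdiff}
(1-e^{-t})\sig'(y)\le\sig(y)-\sig(y-t)\le(e^t-1)\sig'(y).
\end{equation}
Since $\sig(y)$ is a concave function of $e^y$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\sig(Y)\le\sig(\log\E e^Y).
\end{equation}

Let $\varphi$ be the feature map of the Gaussian kernel of bandwidth $K$, so that $\ip{\varphi(x)}{\varphi(c)}=e^{-\|x-c\|^2/K}$. Then
\[
f_c(x)=\phi\big(\ip{\varphi(x)}{\varphi(c)}\big),\qquad\text{where }\phi(v)=\sig(\kappa+K\log v)\text{ on }(0,1],\quad\phi(0)=0.
\]
Write $A=\kappa+K\log v$. Then $\phi'(v)=K\sig'(A)/v$ and $\phi''(v)=(K^2\sig''(A)-K\sig'(A))/v^2$. Using $1/v\le e^{1-A/K}$ and $|\sig''|\le\sig'$, we get
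\begin{equation}\label{eq:phi1}
0\le\phi'(v)\le eKe^{-|A|-A/K}\le eK,
\end{equation}
and, when $K\ge2$,
\begin{equation}\label{eq:phi2}
\phi'(v)^2\le e^2K^2\sig'(A),\qquad|\phi''(v)|\le2e^2K^2 .
\end{equation}

\section{PROOFS}\label{app:proofs}

Symbols introduced in one of the subsections below are local to it.

\subsection{Proofs for Section \ref{sec:depth}}\label{app:sec2}

\begin{proof}[Proof of Proposition \ref{prop:class}]
(i) The left side is at most $1$. By (F1) and \eqref{eq:phi1}, it is also at most $2eK\,\E\|\frac1n\sum_i\epsilon_i\varphi(x_i)\|\le2eK/\sqrt n$. If $d<\infty$, the vectors $(A_c(x_i))_i$ lie in a subspace of dimension at most $d+2$, and (F2) gives the bound $C\sqrt{d/n}$. The claim about $\Delta_n\le\sup_c|(P_n-P)f_c|$ follows by symmetrization.

(ii) Take $z=0$ and $k=\min(d-1,n,\lfloor\kappa^2\rfloor)\ge\min(d,n,K^2)/8$. Let $e_0,\dots,e_k$ be orthonormal, and let $P$ be uniform on the points $x_j=r(e_0+e_j)/\sqrt2$, $1\le j\le k$. For $\omega\in\{\pm1\}^k$, the center $c=r(e_0+k^{-1/2}\sum_j\omega_je_j)/\sqrt2$ lies on $\Sp(0,r)$, and $A_c(x_j)=\omega_j\kappa/\sqrt k$. Hence
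\[
\mathcal R_{P,n}(\cF_0)\ge\big(\sig(1)-\tfrac12\big)\frac kn\,\E|S|,\qquad S=\sum_{i=1}^n\epsilon_i\mathbf 1\{X_i=x_1\}.
\]
We have $\E S^2=n/k$ and $\E S^4\le4(n/k)^2$. By H\"older's inequality, $\E|S|\ge\frac12\sqrt{n/k}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shrink}]
The claim is trivial for $\delta>1/4$, so let $\eta=2\delta\le1/2$. Let $m=\lceil8\kappa\rceil\le d-1$, and choose orthonormal vectors $e_1,\dots,e_m$ orthogonal to $c-z$. The random point
\[
c'=z+(1-\eta)(c-z)+r\sqrt{\eta(2-\eta)/m}\ \sum_{j=1}^m\epsilon_je_j
\]
lies on $\Sp(z,r)$. Fix $x$ and put $\rho=\|x-z\|$. By \eqref{eq:A},
\[
A_{c'}(x)=(1-\eta)A_c(x)-\eta\rho^2+\zeta,\qquad \zeta=2r\sqrt{\eta(2-\eta)/m}\ \sum_j\epsilon_j\ip{x-z}{e_j},
\]
and $\log\E e^\zeta\le4\kappa\eta\rho^2/m\le\delta\rho^2$. With $y=A_c(x)-\delta\rho^2$, inequality \eqref{eq:jensen} gives
\[
\E f_{c'}(x)\le\sig\big((1-\eta)A_c(x)-\delta\rho^2\big)\le\sig((1-\eta)y)\le\sig(y)+\delta .
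\]
The last step uses $|\frac{d}{dt}\sig(ty)|\le\frac1{4t}\le\frac12$ for $t\in[1-\eta,1]$. Integrate with respect to $\mu$ and use $\SD(z|\mu)\le\E\,\mu f_{c'}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Write $\E\sig(Y)=\sig(y_0)$. Applying \eqref{eq:jensen} to $Y$ and to $-Y$ gives $|y_0-\E Y|\le\lambda/2$. Applying it to $Y-2\lambda$ then gives $\E\sig(Y-2\lambda)\le\sig(y_0-\lambda)$. By \eqref{eq:sigdiff},
\[
\E[\sig(Y)-\sig(Y-2\lambda)]\ge(1-e^{-\lambda})\sig'(y_0).
\]
The function $\log\sig'$ is $1$-Lipschitz and its second derivative is at least $-1/2$. Since $\Var Y\le\lambda$,
\[
\E\log\sig'(Y)\ge\log\sig'(\E Y)-\lambda/4\ge\log\sig'(y_0)-\lambda .
\]
By Jensen's inequality, $\Var(\sig Y)=\sig'(y_0)-\E\sig'(Y)\le(1-e^{-\lambda})\sig'(y_0)$.
\end{proof}

\subsection{Proofs for the upper bound}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:partition}]
To build $\cP_k$, start from $\cP_{k-1}$. As long as some cell $\cE$ contains an event $B$ with $p=\Prob(B|\cE)>0$ and
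\[
\|\E[U|B]-\E[U|\cE]\|^2>\gamma_k^2\log(e/p),
\]
split $\cE$ into $B$ and $\cE\setminus B$. Such a $B$ is a proper subset of $\cE$, so the process stops.

A split raises the entropy by $\Prob(\cE)$ times the binary entropy of $p$, hence by at most $\Prob(\cE)p\log(e/p)$. It raises the energy $\E\|\E[U|\cP]\|^2$ of the current partition $\cP$ by at least $\gamma_k^2\,\Prob(\cE)p\log(e/p)$. The energy always lies in $[0,2]$, so $\sum_{k\geq0}4^{-k}(H_k-H_{k-1})\le2K$. Therefore
\[
\sum_{k\ge0}4^{-k}H_k=\frac43\Big(H_{-1}+\sum_{k\ge0}4^{-k}(H_k-H_{k-1})\Big)\le\frac43(H_{-1}+2K).
\]
Finally, let $\cE$ be a cell of $\cP_k$ and let $B=\cE\cap\{\ip y{U-\E[U|\cE]}\ge t\}$ have conditional probability $p>0$. Since the process has stopped, $t^2\le\gamma_k^2\log(e/p)$, which is the tail bound.
\end{proof}

The rest of this subsection proves Proposition~\ref{prop:double}. Its hypothesis means that $d,n\ge8K$ and $K\ge8$.

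\paragraph{Step 1: a finite probability space}
Let $N=2n$ and fix $x_1,\dots,x_N\in\cX$. Put $\xi_i=\epsilon_i$ and $\xi_{n+i}=-\epsilon_i$ for $i\le n$, and
\[
Q=\frac1N\sum_i\delta_{x_i},\qquad Q'=\frac1N\sum_i(1+\xi_i)\delta_{x_i}.
\]
When the $x_i$ are i.i.d.\ with law $P$, the pair $(Q',Q)$ has the law of $(P_n,P_{2n})$. It therefore suffices to bound $\E\sup_z|\SD(z|Q')-\SD(z|Q)|$ by $CT_n$ for fixed points. From now on, the probability space is the set of sign vectors $\epsilon\in\{\pm1\}^n$.

We regard $Q$ and $Q'$ also as weights on the indices. For a random vector $g\in\R^N$, write
\[
\G g=(Q'-Q)g=\ip\xi g/N,\qquad\|g\|_*^2=\E\,Qg^2 .
\]
Operations on vectors of $\R^N$ are taken coordinatewise. Note that $\E|\G g|\le\|g\|_*$.

\begin{lemma}\label{lem:info}
Let $\cP$ be a partition with entropy $H$. If $S$ is a $\cP$-measurable symmetric matrix with $0\preceq S\preceq I$ and $\tr S\le h$, then $\E\,\xi^\top S\xi\le4h+8H$. In particular, every $\cP$-measurable $g$ satisfies
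\begin{equation}\label{eq:info}
\E|\G g|\le C\|g\|_*\sqrt{(1+H)/n}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\E e^{\ip u\xi}\le e^{\|u\|^2}$ for $u\in\R^N$. For a fixed $S$ and an independent standard Gaussian vector $\Gamma$,
\[
\E e^{\xi^\top S\xi/8}=\E e^{\ip{S^{1/2}\Gamma}\xi/2}\le\E e^{\Gamma^\top S\Gamma/4}=\det(I-S/2)^{-1/2}\le e^{h/2}.
\]
By Jensen's inequality, $\E[\xi^\top S\xi\,|\,\cE]\le8\log(e^{h/2}/\Prob(\cE))$ for each cell $\cE$. Averaging over the cells proves the first claim. For \eqref{eq:info}, let $S$ be the orthogonal projection onto $\R g$ and use the Cauchy--Schwarz inequality.
\end{proof}

For each $\epsilon$, choose a point $z$ at which $|\SD(z|Q')-\SD(z|Q)|$ is at least half its supremum. Let $D_-\le D_+$ be the two depths at $z$, and let $\mu_-,\mu_+$ be the corresponding measures among $Q,Q'$. Choose $c\in\Sp(z,r)$ with $\mu_-f_c=D_-$. Write $A_i=A_c(x_i)$ and $f=(f_c(x_i))_i$. We must show that
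\begin{equation}\label{eq:goal}
\E(D_+-D_-)\le CT_n .
\end{equation}

\paragraph{Step 2: replacing $z$ by an anchor}
Draw $m=\lceil e^K\rceil$ points from $Q$, independently of each other and of $\epsilon$, and let $a$ be one that is nearest to $z$. Call an index $i$ \emph{exceptional} if $\|x_i-z\|<\|a-z\|$, and let $\pi$ be the fraction of exceptional indices. By exchangeability, a further draw from $Q$ is strictly nearer to $z$ than all $m$ points with probability at most $1/(m+1)$. We may thus fix the $m$ points so that $\E\pi\le e^{-K}$. Then $a$ is a function of $\epsilon$ taking at most $m$ values, and $\|x_i-a\|\le2\|x_i-z\|$ unless $i$ is exceptional.

Let $\beta$ be $\ip{\varphi(a)}{\varphi(c)}$ rounded down to a multiple of $K^{-1/2}$. In the direct sum of the feature space and $\R$, set
\[
U=\Big(\varphi(c),\ \sqrt K\big(\ip{\varphi(a)}{\varphi(c)}-\beta\big)\Big),\qquad y_i=\big(\varphi(x_i)-\varphi(a),\ K^{-1/2}\big).
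\]
Then $\|U\|^2\le2$, and $v_i:=\ip{\varphi(x_i)}{\varphi(c)}=\beta+\ip{y_i}U$. Moreover $f=\phi(v)$ and
\begin{equation}\label{eq:w}
w_i:=K\|y_i\|^2\le1+2\min(\|x_i-a\|^2,K)\le3K .
\end{equation}
The partition generated by $(a,\beta)$ has at most $m(\sqrt K+1)$ cells, so its entropy is at most $CK$. Apply Lemma~\ref{lem:partition} to it, and write $\E_k$ for the conditional expectation given $\cP_k$. We obtain
\begin{equation}\label{eq:H}
\sum_{k\ge0}4^{-k}(1+H_k)\le CK,\qquad\text{and in particular}\qquad1+H_k\le C4^kK=C\gamma_k^{-2}.
\end{equation}
The $y_i$ and $\beta$ are constant on each cell, so (F3) gives
\begin{equation}\label{eq:v4}
\E_k(v_i-\E_kv_i)^4\le C\gamma_k^4\|y_i\|^4 .
\end{equation}

\paragraph{Step 3: shrunken balls}
For $t\ge0$, define
\[
\tilde A_i=\max(A_i,-K),\qquad g^t_i=\sig(\tilde A_i-tw_i),\qquad M(t)=\E\,Qg^t,\qquad W(t)=\E|\G g^t| .
\]
Since $g^t\le f+e^{-K}$, we have $\mu_-g^t\le D_-+e^{-K}$. If $i$ is not exceptional, then $w_i\le1+8\|x_i-z\|^2$, so $g_i^t\ge\sig(A_i-8t\|x_i-z\|^2)-t/4$. Proposition~\ref{prop:shrink} and $Q'\le2Q$ therefore give $\mu_\pm g^t\ge D_\pm-33t-2\pi$. As $|\mu_+g^t-\mu_-g^t|=|\G g^t|$, it follows that
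\begin{gather}
\E(D_+-D_-)\le W(t)+33t+3e^{-K},\label{eq:a}\\
-33t-2e^{-K}\le M(t)-\E D_-\le W(t)+e^{-K}.\label{eq:b}
\end{gather}

Next, $\tilde A_i=\max(\kappa+K\log v_i,-K)$ is an $e^2K$-Lipschitz function of $v_i$. Note that $K^2\gamma_k^2\|y_i\|^2=4^{-k}w_i$. By Lemma~\ref{lem:partition} and (F3), there is thus a universal constant $C_1$ such that $\tilde A_i$ is $(C_14^{-k}w_i/2)$-subgaussian on each cell of $\cP_k$. Apply Lemma~\ref{lem:var} on each cell and average over the cells and the indices. This gives
\begin{equation}\label{eq:c}
\|g^t-\E_kg^t\|_*^2\le M(t)-M(t+C_14^{-k})\qquad(k\ge0,\ t\ge0).
\end{equation}

\paragraph{Step 4: chaining}

\begin{lemma}\label{lem:chain}
Let $g_i=\psi_i(A_i)$, where the functions $\psi_i:\R\to[0,1]$ are continuous and nondecreasing, and depend on $\epsilon$ only through $a$. Suppose that $B\ge1$ and $\|g-\E_kg\|_*\le B2^{-k}$ for all $k\ge0$. Then
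\begin{align}
\E|\G\,\E_Jg|&\le CB\sqrt{(J+1)K/n}\qquad\text{for every integer }J\ge0,\label{eq:chain1}\\
\E|\G g|&\le CB\sqrt{\frac Kn\log\Big(1+\frac{\min(d,n)}K\Big)}.\label{eq:chain2}
\end{align}
\end{lemma}

\begin{proof}
We have $\|\E_0g\|_*\le1$, and $\|\E_kg-\E_{k-1}g\|_*\le\|g-\E_{k-1}g\|_*\le2B2^{-k}$ for $k\geq1$. By \eqref{eq:info},
\[
\E|\G\,\E_Jg|\le\frac{CB}{\sqrt n}\sum_{k=0}^J2^{-k}\sqrt{1+H_k}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:H} now give \eqref{eq:chain1}.

For \eqref{eq:chain2}, take $J=\lceil\log_2(\min(d,n)/K)\rceil\geq3$. It suffices to prove that $\E|\G(g-\E_Jg)|\le CB\sqrt{K/n}$. If $n\le d$, this follows from $\|g-\E_Jg\|_*\le BK/n$.

Suppose that $d<n$. For each value of $a$ and each $l>J$, (F2) provides a $2^{-l}$-net of the possible values of $g$, of size at most $e^{Cdl}$. For $k\ge J$, let $\cP'_k$ be the partition generated by $\cP_J$ and by the net points nearest to $g$ at the levels $J<l\le k$. Its entropy is at most $H_J+Cdk^2$. Conditional expectation is the best approximation in $L^2$, so $\|g-\E[g|\cP'_k]\|_*\le B2^{-k}$. Telescoping along these partitions, \eqref{eq:info} and \eqref{eq:H} give
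\[
\E|\G(g-\E_Jg)|\le\frac{CB}{\sqrt n}\sum_{k>J}2^{-k}\sqrt{4^JK+dk^2}\le\frac{CB}{\sqrt n}\big(\sqrt K+\sqrt d\,J2^{-J}\big).
\]
Finally $J2^{-J}\le C2^{-J/2}\le C\sqrt{K/d}$.
\end{proof}

\paragraph{Step 5: proof of \eqref{eq:goal} when $n\le K^4$}
In this case $e^{-K}\le CT_n$. Also, the right side of \eqref{eq:chain2} is at most $CBT_n$, because $\log(1+n/K)\le3\log(1+K)$.

For $j\ge0$, let $\Lambda_j=66\cdot4^j$, and let $t_j$ minimize $M(t)+\Lambda_jt$ over $t\ge0$. Since $M$ is continuous with values in $[0,1]$, the minimizer exists and $t_j\le1/\Lambda_j$. By minimality, $M(t_j)-M(t_j+\delta)\le\Lambda_j\delta$ for all $\delta\ge0$. Hence \eqref{eq:c} and \eqref{eq:chain2} give
\begin{equation}\label{eq:Wj}
W(t_j)\le C2^jT_n .
\end{equation}
Minimality also gives $M(t_j)+\Lambda_jt_j\le M(t_{j+1})+\Lambda_jt_{j+1}$. We bound $M(t_j)$ from below and $M(t_{j+1})$ from above by \eqref{eq:b}, use \eqref{eq:Wj}, and divide by $\Lambda_j$. The result is
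\[
\big(1-\tfrac124^{-j}\big)\,t_j\le t_{j+1}+C2^{-j}T_n .
\]
The product $\prod_{j\geq0}(1-\frac124^{-j})$ is positive and $t_j\to0$, so iteration gives $t_0\le CT_n$. Now \eqref{eq:a} at $t=t_0$, together with \eqref{eq:Wj}, proves \eqref{eq:goal}.

\paragraph{Step 6: proof of \eqref{eq:goal} when $n>K^4$}
Since $\mu_-f=D_-$ and $\mu_+f\ge D_+$, we have $D_+-D_-\le|\G f|$. Here $\min(d,n,K^2)=\min(d,K^2)$, so it suffices to prove the two bounds
\begin{equation}\label{eq:two}
\E|\G f|\le C\sqrt{\frac{K\log(1+d/K)}n}\qquad\text{and}\qquad\E|\G f|\le C\sqrt{\frac{K\log K}n}.
\end{equation}

Proposition~\ref{prop:class} gives $W(0)\le CK/\sqrt n+e^{-K}\le C/K$. By \eqref{eq:b}, we get $M(0)-M(\delta)\le C\delta$ for $\delta\ge1/K$. Take $\delta=1/K$ and use the lower bound in \eqref{eq:sigdiff}, with $w_i/K\le3$. This yields
\begin{equation}\label{eq:margin}
\E\,Q\big(w\sig'(A)\big)\le\E\,Q\big(w\sig'(\tilde A)\big)\le C .
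\end{equation}
The upper bound in \eqref{eq:sigdiff} now shows that $M(0)-M(\delta)\le C\delta$ for $\delta\le1/K$ as well. By \eqref{eq:c}, $\|g^0-\E_kg^0\|_*\le C2^{-k}$ for all $k$.

The difference $g^0_i-f_i=(\sig(-K)-\phi(v_i))_+$ is a Lipschitz function of $v_i$, with constant at most $eKe^{1-K}\le e$ by \eqref{eq:phi1}. So \eqref{eq:v4} gives $\|f-\E_kf\|_*\le C2^{-k}$ too. Thus Lemma~\ref{lem:chain} applies to $f$ with $B=C$, which proves the first bound in \eqref{eq:two}.

For the second bound we linearize $\phi$ on each cell. Put $v^k=\E_kv$.

\begin{lemma}\label{lem:linear}
If $b\in\R^N$ is $\cP_k$-measurable, then $\E\big|\G\big(b\,(v-v^k)\big)\big|\le C\|b\sqrt{w/K}\|_*/\sqrt n$.
\end{lemma}

\begin{proof}
On a given cell, define the operator $L$ by $(Lu)_i=b_i\ip{y_i}u$, and let $\tau=\tr L^*L=\sum_ib_i^2w_i/K$. With $V=U-\E_kU$, we have $b\,(v-v^k)=LV$. Set $S=L(L^*L+\gamma_k^2\tau I)^{-1}L^*$, or $S=0$ if $\tau=0$. Then $0\preceq S\preceq I$ and $\tr S\le\gamma_k^{-2}$. By the Cauchy--Schwarz inequality,
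\[
\ip\xi{LV}^2\le(\xi^\top S\xi)\,\big(\|LV\|^2+\gamma_k^2\tau\|V\|^2\big).
\]
The first factor has mean at most $C\gamma_k^{-2}$, by Lemma~\ref{lem:info} and \eqref{eq:H}. The second has mean at most $C\gamma_k^2\,\E\tau$, by \eqref{eq:v4} and $\|V\|^2\le8$. Hence $\E|\ip\xi{LV}|\le C\sqrt{\E\tau}$, and we divide by $N$.
\end{proof}

Let $b^k=\phi'(v^k)$ and $Z_k=f-\E_kf-b^k(v-v^k)$. The vector $Z_k$ is the Taylor remainder $\phi(v)-\phi(v^k)-b^k(v-v^k)$ minus its conditional mean given $\cP_k$. By \eqref{eq:phi2}, \eqref{eq:w} and \eqref{eq:v4},
\begin{equation}\label{eq:taylor}
\|Z_k\|_*\le CK^2\gamma_k^2=CK4^{-k},\qquad\|b^k-\phi'(v)\|_*\le CK^2\gamma_k=CK^{3/2}2^{-k}.
\end{equation}
A direct computation gives
\[
Z_k-Z_{k+1}=\E_{k+1}Z_k+(b^{k+1}-b^k)(v-v^{k+1}).
\]
Apply \eqref{eq:info} and \eqref{eq:H} to the first term, and Lemma~\ref{lem:linear} to the second. With \eqref{eq:taylor}, this gives $\E|\G(Z_k-Z_{k+1})|\le CK^{3/2}2^{-k}/\sqrt n$. Let $J=\lceil\log_2K\rceil$. Since $Z_k\to0$, summing over $k\ge J$ gives $\E|\G Z_J|\le C\sqrt{K/n}$.

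By \eqref{eq:phi2} and \eqref{eq:margin}, $\|\phi'(v)\sqrt{w/K}\|_*^2\le e^2K\,\E Q(w\sig'(A))\le CK$. By \eqref{eq:taylor}, it follows that $\|b^J\sqrt{w/K}\|_*\le C\sqrt K$. Lemma~\ref{lem:linear} then gives $\E|\G(b^J(v-v^J))|\le C\sqrt{K/n}$. Finally, $\E|\G\,\E_Jf|\le C\sqrt{K\log K/n}$ by \eqref{eq:chain1}. Since $f=\E_Jf+b^J(v-v^J)+Z_J$, the second bound in \eqref{eq:two} follows. This completes the proof of Proposition~\ref{prop:double}. \qed

\subsection{Proof of the pointwise lower bound}\label{app:point}

We prove Theorem~\ref{thm:main}(iii). By translation, we may take $z=0$.

Choose $x$ so far away that $f_c(x)\le1/4$ for all $c\in\Sp(0,r)$. The depth of $0$ under $p\delta_0+(1-p)\delta_x$ is an affine function of $p$, with slope at least $1/4$. Applying (F4) to $p=\frac12$ and $p=\frac12-\frac1{4\sqrt n}$ gives the lower bound $1/(C\sqrt n)$. This settles the case $\min(d,n,\kappa)<5000$.

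Otherwise let $k=\lfloor\min(d,n,\kappa)/2500\rfloor\ge2$. Choose a unit vector $e_0$ and a $k$-dimensional subspace $V$ orthogonal to it. Let $\Theta$ be uniform on the sphere of radius $\sqrt k$ in $V$, and let $Y$ be one coordinate of $\Theta$. The variable $Y$ is symmetric, $\E Y^2=1$, and its even moments are at most those of a standard Gaussian. Let $P_0$ be the law of a point that equals $-50e_0/r$ with probability $3/4$, and $(e_0+\Theta)/(2r)$ with probability $1/4$.

\paragraph{The optimal ball under $P_0$}
For a unit vector $u$, let $u_0=\ip u{e_0}$, let $\lambda$ be the norm of its projection on $V$, and let $a=u_0-(k+1)/(4\kappa)$. Then $u_0-\frac1{400}\le a\le u_0$. By \eqref{eq:A} and the symmetry of $Y$,
\[
P_0f_{ru}=\tfrac34\sig(-100u_0-2500/\kappa)+\tfrac14\E\,h_a(\lambda Y),
\]
where
\[
h_a(t)=\frac{\sig(a+t)+\sig(a-t)}2=\frac12+\frac{\sinh a}{2(\cosh a+\cosh t)} .
\]
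If $u_0=0.1$, the value is at most $\frac34e^{-10}+\frac14\sig(0.1)<0.14$. If $u_0\le\frac1{200}$, it is at least $\frac34\sig(-1)>0.2$. If $u_0\ge0.9$, then $\sinh a\ge1$, and $\Prob(|\lambda Y|\le1)\ge1-\lambda^2\ge0.81$. The value is then at least $\frac14\big(\frac12+\frac{0.81}{4\cosh1}\big)>0.15$.

A minimizer therefore has $\frac1{200}<u_0<0.9$, and so $a\in[\frac1{400},1]$. For $a>0$, the function $h_a(t)$ is strictly decreasing in $|t|$. Hence a minimizer has $\lambda=\sqrt{1-u_0^2}\in[0.4,1]$. We fix these values of $u_0$, $a$ and $\lambda$. For every unit vector $\theta\in V$, the direction $u_0e_0+\lambda\theta$ is then optimal.

\paragraph{The perturbation}
Let $\varepsilon=\sqrt{k/(16n)}\le1$. Define $P_\theta$ like $P_0$, but with the law of $\Theta$ multiplied by the density $1+\varepsilon(\ip\Theta\theta^2-1)$. Using the direction $u_0e_0+\lambda\theta$, we get
\[
\SD(0|P_\theta)\le\SD(0|P_0)+\tfrac\varepsilon4\Cov\big(h_a(\lambda Y),Y^2\big).
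\]
With $Y'$ an independent copy of $Y$, the covariance equals $\frac12\E[(h_a(\lambda Y)-h_a(\lambda Y'))(Y^2-Y'^2)]$. The integrand is nonpositive, so the covariance is at most
\[
-\tfrac34\big(h_a(\lambda/2)-h_a(\lambda)\big)\,\Prob(|Y|\le\tfrac12)\,\Prob(|Y|\ge1)\le-1/C .
\]
Indeed, $h_a(\lambda/2)-h_a(\lambda)$ is positive and continuous on the compact range of $(a,\lambda)$. The two probabilities are positive for every $k\ge2$ and have positive Gaussian limits as $k\to\infty$. Hence $\SD(0|P_\theta)\le\SD(0|P_0)-\varepsilon/C$.

For unit vectors $\theta,\theta'\in V$, we have $\E[\ip\Theta\theta^2\ip\Theta{\theta'}^2]=\frac k{k+2}(1+2\ip\theta{\theta'}^2)$. Therefore
\[
\int\frac{dP_\theta}{dP_0}\frac{dP_{\theta'}}{dP_0}\,dP_0\le1+\frac{\varepsilon^2}2\ip\theta{\theta'}^2 .
\]
If $\theta,\theta'$ are independent and uniform, then $\sqrt k\ip\theta{\theta'}$ has the law of $Y$. So the uniform mixture of the $P_\theta^{\otimes n}$ satisfies $1+\chi^2\le\E e^{Y^2/32}\le(15/16)^{-1/2}<2$. By (F4), the risk is at least $\varepsilon/C$, which proves (iii). \qed

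\subsection{Proof of the uniform lower bound}\label{app:multi}

We prove Proposition~\ref{prop:multi}. Put $q=2^J$. By hypothesis, $d,n\ge q^6\kappa$ and $\kappa\ge q^6/2$. All the inequalities below hold once $J$ exceeds a universal constant.

\paragraph{Parameters}
Let $\lambda_0=\sig'(9)$, $\theta=\lambda_0/144$, $\ell=8\log q$ and $\beta=1+1/\kappa$. For each level $1\le j\le J$, set
\[
m_j=\frac{2^{-j}}{q^2},\qquad\rho_j^2=\frac{\theta\ell}{m_j},\qquad k_j=\Big\lfloor\frac{\kappa\rho_j^2}{2J\ell^2}\Big\rfloor,\qquad\tau_j=\frac\ell{\beta\rho_j},\qquad\varepsilon_j^2=\frac{k_j\log q}{4nm_j}.
\]
Then $\ell\le\rho_j^2\le\ell q^3\le\kappa/2$, $k_j\ge\kappa\rho_j^2/(4J\ell^2)$ and $\sum_jk_j\tau_j^2\le\kappa/2$. Moreover,
\[
\frac{\theta\kappa}{128Jn}\le(m_j\varepsilon_j)^2\le\frac\kappa n\le q^{-6}\le m_j^2 .
\]
Hence $\varepsilon_j\le1$, and
\begin{equation}\label{eq:G}
G:=\sum_{j=1}^Jm_j\varepsilon_j\ge C^{-1}\sqrt{JK/n}.
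\end{equation}
Let $R=(\kappa-\sum_jk_j\tau_j^2)^{1/2}\in[r/\sqrt2,r]$. Let $I$ be a disjoint union of sets $I_j$ of sizes $k_j$, whose elements we call \emph{sites}. Choose orthonormal vectors $e_0$ and $e_{i,p}$, for $i\in I$ and $1\le p\le q$. This is possible because $1+q\sum_jk_j\le1+\kappa q^4\le d$. For $\omega\in\{1,\dots,q\}^I$, put
\[
u_\omega=Re_0+\sum_j\sum_{i\in I_j}\tau_je_{i,\omega_i},\qquad z_\omega=u_\omega/\kappa .
\]
Then $\|u_\omega\|=r$. Write a center $c\in\Sp(z_\omega,r)$ as $c=z_\omega+u_\omega+h$, so that $2\ip{u_\omega}h=-\|h\|^2$. By \eqref{eq:A},
\begin{equation}\label{eq:Ah}
A_c(x)=A^\omega(x)+2\ip xh+\|h\|^2/\kappa,\qquad A^\omega(x)=2\beta\ip x{u_\omega}-\|x\|^2-1-\beta .
\end{equation}

\paragraph{The distributions}
We use three kinds of atoms, none of which depends on $\omega$.
\begin{itemize}
\item The point $x_*=-e_0/r$. It satisfies $A^\omega(x_*)\in[-5,0]$.
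\item The point $x_\circ=be_0$, where $b$ is the positive root of $2\beta Rb-b^2=1+\beta-\ell$. It satisfies $A^\omega(x_\circ)=-\ell$, and $b\ge2\beta R\ge r$.
\item For $i\in I_j$ and $1\le p\le q$, the point $x_{i,p}=\alpha_je_0+\rho_je_{i,p}$. Here $\alpha_j\in[0,R]$ solves $2\beta R\alpha_j-\alpha_j^2=\rho_j^2+1+\beta-\ell$. A solution exists because the right side lies in $[0,\rho_j^2]\subset[0,R^2]$. We have $R\alpha_j\le\rho_j^2$, hence $2\alpha_jr\le3\rho_j^2$. Moreover, $A^\omega(x_{i,p})$ equals $\ell$ if $p=\omega_i$, and $-\ell$ otherwise.
\end{itemize}
For $i\in I_j$, let $P_\omega$ give mass $\frac{m_j}{k_j}(1+\varepsilon_j\mathbf 1\{p=\omega_i\})$ to $x_{i,p}$. The total mass of these atoms does not depend on $\omega$ and is at most $2/q$. The rest is shared equally by $x_*$ and $x_\circ$, each of which gets a mass $p_0\in[\frac13,\frac12]$.

\paragraph{The optimal ball at $z_\omega$}
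Let $c=z_\omega+u_\omega+h$ minimize $P_\omega f_c$ over $\Sp(z_\omega,r)$. Put $\nu=\|h\|^2/\kappa\in[0,4]$ and $\eta=\ip h{e_0}/r\in[-2,2]$, and let $\eta_\pm$ be the positive and negative parts of $\eta$. We show that $\nu$ and $\eta$ are small, by comparing $c$ with the center given by $h=0$.

At $h=0$ the objective is at most $p_0/2+e^{-\ell}+2/q<p_0\sig(\ell)$. If $\eta\ge\ell/\kappa$, then \eqref{eq:Ah} gives $A_c(x_\circ)\ge\ell$, which contradicts optimality. Hence $\eta_+\le\ell/\kappa\le q^{-4}$.

Call a site $i\in I_j$ \emph{bad} if $2\rho_j|\ip h{e_{i,p}}|>\ell/4$ for some $p$. The number of bad sites in $I_j$ is at most
\begin{equation}\label{eq:bad}
64\rho_j^2\|h\|^2/\ell^2\le256J\nu k_j .
\end{equation}
Call a level $j$ \emph{lost} if $3\rho_j^2\eta_->\ell/4$, that is, if $m_j<12\theta\eta_-$. We now bound from below the change of the objective between $0$ and $h$.
\begin{itemize}
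\item At $x_*$, the argument of the sigmoid changes by $\nu-2\eta$ and stays in $[-9,9]$. By the mean value theorem, this atom contributes at least $\frac{\lambda_0}3(\nu+2\eta_-)-\eta_+$.
\item The atoms $x_{i,\omega_i}$ on lost levels have total mass at most $48\theta\eta_-=\lambda_0\eta_-/3$, since the $m_j$ form a geometric sequence. Those at bad sites have total mass at most $512Jq^{-2}\nu$, by \eqref{eq:bad}. The sigmoid drops by at most $1$ at each of them.
\item Every other atom $x_{i,\omega_i}$ has $A_c\ge\ell/2$, by \eqref{eq:Ah}. All remaining atoms have $A^\omega=-\ell$. In both cases the sigmoid drops by at most $e^{-\ell/2}=q^{-4}$.
\end{itemize}
By optimality, the total change is nonpositive, so
\[
\Big(\frac{\lambda_0}3-\frac{512J}{q^2}\Big)\nu+\frac{\lambda_0}3\eta_-\le2q^{-4}.
\]
Thus $\nu+|\eta|\le Cq^{-4}$. By \eqref{eq:bad}, at most $k_j/12$ sites of $I_j$ are bad. At any other site, \eqref{eq:Ah} gives
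\[
|A_c(x_{i,p})-A^\omega(x_{i,p})|\le3\ell q^3|\eta|+\ell/4+\nu\le\ell/2\qquad\text{for all }p,
\]
so that $f_c(x_{i,\omega_i})-f_c(x_{i,p})\ge1/2$ for every $p\ne\omega_i$.

\paragraph{Separation}
Define the weighted Hamming distance
\[
\varrho(\omega,\omega')=\sum_j\frac{m_j\varepsilon_j}{k_j}\,\#\{i\in I_j:\omega_i\ne\omega'_i\}.
\]
The center $c$ is optimal for $P_\omega$ and admissible for $P_{\omega'}$. Hence
\begin{align}
\SD(z_\omega|P_\omega)-\SD(z_\omega|P_{\omega'})&\ge\sum_j\frac{m_j\varepsilon_j}{k_j}\sum_{i\in I_j}\big(f_c(x_{i,\omega_i})-f_c(x_{i,\omega'_i})\big)\nonumber\\
&\ge\frac12\varrho(\omega,\omega')-\frac32\cdot\frac G{12}=\frac12\varrho(\omega,\omega')-\frac G8 .\label{eq:sep}
\end{align}

\paragraph{Conclusion}
Draw $\omega$ uniformly, and draw the sample from $P_\omega$. Let $\|\cdot\|_\infty$ be the maximum norm over the finite set of all the points $z_{\omega'}$. Given an estimator $\widehat D$, let $\hat\omega$ minimize $\|\widehat D-\SD(\cdot|P_{\hat\omega})\|_\infty$. By the triangle inequality and \eqref{eq:sep},
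\begin{equation}\label{eq:decode}
2\|\widehat D-\SD(\cdot|P_\omega)\|_\infty\ge\tfrac12\varrho(\omega,\hat\omega)-G/8 .
\end{equation}
If $\omega$ and $\omega'$ differ at a single site of $I_j$, then
\[
\mathrm{KL}(P_\omega^{\otimes n}\,\|\,P_{\omega'}^{\otimes n})=n\frac{m_j}{k_j}\,\varepsilon_j\log(1+\varepsilon_j)\le\frac{\log q}4 .
\]
Applying (F5) conditionally on the other coordinates of $\omega$ gives $\Prob(\hat\omega_i\ne\omega_i)\ge\frac34-\frac1J\ge\frac12$ for every site $i$. Therefore $\E\varrho(\omega,\hat\omega)\ge G/2$, and \eqref{eq:decode} yields $\E\|\widehat D-\SD(\cdot|P_\omega)\|_\infty\ge G/16$. With \eqref{eq:G}, this proves Proposition~\ref{prop:multi}. \qed

\end{document}
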